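# Tight complexity bounds for a method of feasible directions for smooth compositions of max-type functions

Claude

*Autonomous unpublished manuscript*

We determine the worst-case cost of Kiwiel's method of feasible directions for smooth compositions of max-type functions, and how far it can be reduced. We assume that the data have bounded Lipschitz gradients, the objective is bounded below on the feasible set, and the initial constraint violation is at most $\gamma\le1$. Constants depend on these bounds, the number of max-type functions and the parameters of the method. To satisfy its stopping test with tolerance $\varepsilon$, the method needs $\Theta(\varepsilon^{-4}+\gamma\varepsilon^{-6})$ iterations in the worst case, already for two variables. A different search along the same directions keeps global convergence and evaluates the data at only $O(\varepsilon^{-2}+\gamma\varepsilon^{-3})$ points. When the dimension is unrestricted, no method achieves a better order, even with randomization and derivatives of all orders.

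AMS 2020 subject classification. Primary: 90C60. Secondary: 65K05, 90C26.

KEY WORDS: Nondifferentiable optimization, Feasible directions methods, Worst-case complexity, Lower bounds, Infeasible starting points.

## 1. Introduction

Our subject is the cost of finding an approximately stationary point of the problem

$$\text{minimize } f(x)=\tilde f(x,h(x)),\quad\text{subject to } g(x)=\tilde g(x,h(x))\le0. \tag{1.1}$$

Here $x\in R^N$, $h=(h_1,\dots,h_M)$, $h_i=\max\{h_{ji}:j\in J_i\}$, the sets $J_i$ are finite, and $\tilde f$, $\tilde g$, $h_{ji}$ are continuously differentiable.

Building on [4], [9], Kiwiel [10] gave an implementable method for (1.1) and proved that its accumulation points are inf-stationary. The method may start at an infeasible point. It computes one direction for each selection of nearly active functions $h_{ji}$ and searches along all these directions with a common stepsize. No efficiency estimate is given in [10].

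To measure efficiency, fix $L$, $M$ and $\gamma\in[0,1]$. Let $\mathcal P(L,M,\gamma)$ be the class of problems (1.1), with starting points $x^1$, such that

(A1) the gradients of $\tilde f$, $\tilde g$ and all $h_{ji}$ are $L$-Lipschitz and have norm at most $L$;

(A2) $g(x^1)\le\gamma$, and $f(x)\ge f(x^1)-L$ for every feasible $x$.

The dimension and the sizes of the sets $J_i$ are arbitrary. We use the stopping test of [10] with tolerance $\varepsilon\in(0,1/10]$. For $L$ above an absolute constant and fixed parameters of the methods, we establish the following worst-case orders, each from above and from below.

| | feasible start | violation at most $\gamma$ |
|---|---|---|
| iterations of the method of [10] | $\varepsilon^{-4}$ | $\varepsilon^{-4}+\gamma\varepsilon^{-6}$ |
| evaluations of the best possible method | $\varepsilon^{-2}$ | $\varepsilon^{-2}+\gamma\varepsilon^{-3}$ |

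Thus the method of [10] pays for accuracy $\varepsilon$ what an optimal method pays for accuracy $\varepsilon^2$.

Bounds of order $\varepsilon^{-2}$ are known in several related settings. For smooth unconstrained problems this order is optimal by Carmon, Duchi, Hinder and Sidford [1], and it is attained by steepest descent [2]. Nearly active pieces are also used in difference-of-convex programming [12], and upper bounds of this order for directional stationarity of certain structured nonsmooth problems appear in [7], [11]. For smooth constrained problems, Cartis, Gould and Toint [3] obtained $O(\varepsilon^{-2})$, assuming that the objective is bounded both below and above near the feasible set. Upper bounds from $\varepsilon^{-2}$ to $\varepsilon^{-4}$, under other assumptions and stopping tests, are given in [6].

Our class has no upper bound on the objective, and we show that the order $\varepsilon^{-2}$ is then unattainable from an infeasible start, even for smooth problems. We know of no earlier lower bound above $\varepsilon^{-2}$ for this class. The proof starts from the chain function of [1]. That function cannot be used directly, since its gradient bound grows with the square root of the initial objective gap, which here has order $\gamma/\varepsilon$. We restore (A1) by linking many chains so that only one of them is at work at any point.

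Section 2 states the method of [10] and derives a modification. Section 3 proves convergence and the upper bounds. The lower bounds, which are our main results, occupy Section 4. Other stepsize rules and stopping tests are treated in Section 5, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive constants whose values may change between occurrences. They never depend on $\varepsilon$, $\gamma$, $N$ or the sizes of the $J_i$.

## 2. Derivation of the methods

We first recall the construction of [10]. Put

$$H(y,x)=\max\{f(y)-f(x),g(y)\},$$

so that $H(x,x)=g(x)_+$. A point $x$ is *inf-stationary* if all directional derivatives of $H(\cdot,x)$ at $x$ are nonnegative.

Fix an anticipation tolerance $\delta>0$, and let

$$J_i(x,\delta)=\{j\in J_i:h_{ji}(x)\ge h_i(x)-\delta\}.$$

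A *selection* $\sigma$ assigns to every $i$ two indices $j^f_i,j^g_i\in J_i(x,\delta)$. We denote the set of selections by $\Sigma(x,\delta)$. Let $b^f$ and $a_i^f$ be the derivatives of $\tilde f$ at $(x,h(x))$ with respect to $x$ and $h_i$. Define

$$w^f=\sum_{a_i^f<0}a_i^f\nabla h_{j_i^fi}(x),$$

$$\hat f(d;x,\sigma)=\langle b^f+w^f,d\rangle+\sum_{a_i^f>0}a_i^f\max_{j\in J_i(x,\delta)}[h_{ji}(x)-h_i(x)+\langle\nabla h_{ji}(x),d\rangle].$$

Define $w^g$ and $\hat g$ in the same way, and let

$$\hat H(d;x,\sigma)=\max\{\hat f(d;x,\sigma),\,g(x)+\hat g(d;x,\sigma)\}-g(x)_+ .$$

The direction $d(x,\sigma)$ is the minimizer of $\hat H(d;x,\sigma)+|d|^2/2$. (In [10] it is indexed by $w=(w^f,w^g)$.) Since $\hat H$ is convex in $d$ and vanishes at $0$,

$$\hat H(td;x,\sigma)\le-t|d|^2/2\qquad\text{for } d=d(x,\sigma),\ t\in[0,1]. \tag{2.1}$$

If $\hat f$ and $\hat g$ are linear, with gradients $p^f$ and $p^g$, the optimality conditions give $\lambda\in[0,1]$ such that

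$$d=-\lambda p^f-(1-\lambda)p^g,\qquad \lambda>0\ \Rightarrow\ \langle p^f,d\rangle\ge g(x)+\langle p^g,d\rangle. \tag{2.2}$$

Finally, let

$$\theta(x)=\max_{\sigma\in\Sigma(x,0)}|d(x,\sigma)|,\qquad D(x)=\max_{\sigma\in\Sigma(x,\delta)}|d(x,\sigma)|.$$

If $\theta(x)=0$, then $x$ is inf-stationary [10, Lemma 3.2]. In this notation the method of [10] reads as follows.

ALGORITHM 2.1 (Kiwiel).

*Step 0 (Initialization).* Given $x^1$, $\varepsilon\ge0$, $\delta>0$ and $m>0$, put $k=1$.

*Step 1 (Direction finding).* With $x=x^k$, compute $d(x,\sigma)$ for all $\sigma\in\Sigma(x,\delta)$.

*Step 2 (Stopping criterion).* Stop if $\theta(x)\le\varepsilon$.

*Step 3 (Stepsize selection).* For $t=1,\frac12,\frac14,\dots$, let $d$ minimize $H(x+td,x)$ among the directions of Step 1. Accept the first $t$ for which

$$H(x+td,x)\le H(x,x)-mt^2D(x)^2. \tag{2.3}$$

*Step 4.* Put $x^{k+1}=x+td$, replace $k$ by $k+1$ and return to Step 1.

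A nearly active function can keep $D(x)$ large when $\theta(x)$ is small, and then (2.3) forces short steps. For example, let $a=\sqrt\delta$, $g\equiv-\delta$ and

$$f(x)=\tfrac12\min\{x^2,(x-a)^2+a^2\},\qquad x\in R^1. \tag{2.4}$$

For $0<x\le a/2$ the directions are $-x$ and $a-x$. Only the first decreases $f$, but the second makes (2.3) imply $t\le4x^2/(m\delta)$. If $x^1>0$ is small, $1/x^2$ therefore grows by a bounded amount per iteration. Since $\theta(x)=x$, at least $c\varepsilon^{-2}$ iterations are needed, although the minimizer is nondegenerate.

To avoid this, we take into account how far a selection is from being active, as is done in codifferential calculus [5]. Let

$$e^f=\sum_{a_i^f<0}|a_i^f|\,[h_i(x)-h_{j_i^fi}(x)],$$

define $e^g$ likewise, and put $e(x,\sigma)=\max\{e^f,e^g\}$. Call $\sigma\in\Sigma(x,\delta)$ *admissible for* $t$ if

$$e(x,\sigma)\le t|d(x,\sigma)|^2/4.$$

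Every $\sigma\in\Sigma(x,0)$ is admissible for every $t>0$.

ALGORITHM 2.2. This is Algorithm 2.1 with Step 3 replaced as follows.

*Step 3′.* For $t=1,\frac12,\frac14,\dots$, let $d$ be a longest direction among those whose selections are admissible for $t$. Accept the first $t$ for which

$$H(x+td,x)\le H(x,x)-t|d|^2/8. \tag{2.5}$$

Each trial stepsize now requires one evaluation point, and the direction tried always has $|d|\ge\theta(x)$. From $0<x^1\le a/2$, Algorithm 2.2 solves (2.4) in one iteration.

## 3. Convergence

In this section constants may depend on $L$, $M$, $\delta$ and $m$. We begin with the accuracy of the models.

LEMMA 3.1. *Under* (A1), *$f$ is $C$-Lipschitz, $D(x)\le C$, and*

$$H(x+s,x)-H(x,x)\le\hat H(s;x,\sigma)+e(x,\sigma)+C|s|^2 \tag{3.1}$$

*for all $x$, all $\sigma\in\Sigma(x,\delta)$ and $|s|\le\delta/(2L)$. If the data are only continuously differentiable, then $D$ is bounded on bounded sets, and* (3.1) *holds for small $s$ with $o(|s|)$ in place of $C|s|^2$, uniformly for $x$ in bounded sets.*

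P r o o f. The functions $f$ and $\hat H(\cdot;x,\sigma)$ are $(L+ML^2)$-Lipschitz. Since $-d(x,\sigma)$ is a subgradient of the latter, $D(x)\le L+ML^2$.

Each $h_i$ is $L$-Lipschitz, so Taylor's formula for $\tilde f$ gives

$$f(x+s)-f(x)\le\langle b^f,s\rangle+\sum_ia_i^f[h_i(x+s)-h_i(x)]+C|s|^2.$$

An index attaining $h_i(x+s)$ lies in $J_i(x,2L|s|)\subset J_i(x,\delta)$. Hence

$$h_i(x+s)\le\max_{j\in J_i(x,\delta)}[h_{ji}(x)+\langle\nabla h_{ji}(x),s\rangle]+L|s|^2/2.$$

We use this when $a_i^f>0$. When $a_i^f<0$ we use, with $j=j_i^f$,

$$h_i(x+s)\ge h_{ji}(x)+\langle\nabla h_{ji}(x),s\rangle-L|s|^2/2.$$

The result is $f(x+s)-f(x)\le\hat f(s;x,\sigma)+e^f+C|s|^2$. The same holds for $g$, and (3.1) follows. The last assertion is proved in the same way, because continuous gradients are bounded and uniformly continuous on bounded sets. ∎

For either algorithm let $\Delta_k=H(x^k,x^k)-H(x^{k+1},x^k)>0$. Then

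$$\max\{f(x^{k+1})-f(x^k),\,g(x^{k+1})\}=g(x^k)_+-\Delta_k. \tag{3.2}$$

In particular, all iterates after a feasible one are feasible.

LEMMA 3.2. *Let the problem be in $\mathcal P(L,M,\gamma)$ and let $\beta\in(0,1]$. Suppose that every step satisfies*

$$\Delta_k\ge c\beta^2\quad\text{and}\quad\Delta_k\ge c\beta|x^{k+1}-x^k|.$$

*Then there are at most $C(\beta^{-2}+\gamma\beta^{-3})$ steps.*

P r o o f. By (3.2), the sum of $\Delta_k$ over the steps that end at infeasible points is at most $\gamma$. There are thus at most $C\gamma\beta^{-2}$ such steps, and their total length is at most $C\gamma/\beta$. One further step has length at most $C$.

Hence the first feasible iterate, if there is one, lies within $C(1+\gamma/\beta)$ of $x^1$. By Lemma 3.1 and (A2), its objective value exceeds the infimum over the feasible set by at most $C(1+\gamma/\beta)$. Every later step decreases $f$ by at least $c\beta^2$. ∎

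THEOREM 3.3. *Let the problem be in $\mathcal P(L,M,\gamma)$ and let $0<\varepsilon\le1$.*

(i) *Algorithm* 2.1 *stops within $C(\varepsilon^{-4}+\gamma\varepsilon^{-6})$ iterations.*

(ii) *Algorithm* 2.2 *stops after evaluating the data and their gradients at no more than $C(\varepsilon^{-2}+\gamma\varepsilon^{-3})$ points.*

P r o o f. Let $x=x^k$, $\theta=\theta(x)>\varepsilon$ and $D=D(x)\ge\theta$.

(i) Take $\sigma\in\Sigma(x,0)$ whose direction $d$ has length $\theta$. By (2.1) and (3.1), for $t\le c$,

$$H(x+td,x)-H(x,x)\le-t\theta^2/2+Ct^2D^2.$$

So (2.3) holds whenever $t\le c\theta^2/D^2$. Since trial stepsizes are halved, the accepted one satisfies $tD\ge c\theta^2/D\ge c\varepsilon^2$. Also $\Delta_k\ge m(tD)^2$ and $|x^{k+1}-x^k|\le tD$. Apply Lemma 3.2 with $\beta=\varepsilon^2$.

(ii) For a direction $d$ whose selection is admissible for $t\le c$, (2.1) and (3.1) give

$$H(x+td,x)-H(x,x)\le-t|d|^2/4+Ct^2|d|^2. \tag{3.3}$$

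Hence Step 3′ makes at most $C$ trials and accepts some $t\ge c$. Since $\Delta_k\ge t|d|^2/8$ and $|d|>\varepsilon$, Lemma 3.2 applies with $\beta=\varepsilon$. ∎

The modification preserves the main theorem of [10] under its original hypotheses.

THEOREM 3.4. *Let the data be continuously differentiable and let $\varepsilon=0$. Then Step* 3′ *is finite, and every accumulation point of an infinite sequence produced by Algorithm* 2.2 *is inf-stationary.*

P r o o f. By Lemma 3.1, (3.3) holds with a remainder $o(t)$ that is uniform for $x$ in bounded sets. As $|d|\ge\theta(x)>0$, Step 3′ is finite.

Suppose that a subsequence of $\{x^k\}$ converges to a point $\bar x$ that is not inf-stationary. Then for some $\bar\sigma\in\Sigma(\bar x,0)$ the model $\hat H$ at $\bar x$, formed with tolerance $0$, takes a negative value. Let $\bar w$ be the corresponding pair $(w^f,w^g)$. In this situation [10, Lemma 3.1] gives $\bar\varepsilon>0$ such that the direction computed from $(x,w)$, with tolerance $\delta$, has length at least $\bar\varepsilon$ whenever $(x,w)$ is near $(\bar x,\bar w)$.

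Along the subsequence, $\bar\sigma\in\Sigma(x^k,\delta)$ eventually and $e(x^k,\bar\sigma)\to0$. The associated pairs $w$ tend to $\bar w$, because $\min\{a_i^f,0\}$ and $\min\{a_i^g,0\}$ are continuous in $x$. Thus $|d(x^k,\bar\sigma)|\ge\bar\varepsilon$ eventually.

Fix a trial stepsize $\bar t$ for which the remainder in (3.3) is at most $\bar t\bar\varepsilon^2/8$ along the subsequence. For its late terms, $\bar\sigma$ is admissible for all $t\ge\bar t$, so the directions tried for these $t$ have length at least $\bar\varepsilon$. The search therefore ends no later than at $\bar t$, and $\Delta_k\ge\bar t\bar\varepsilon^2/8$.

However, $\sum_k\Delta_k<\infty$ by (3.2). Indeed, either all iterates are infeasible and the sum is at most $g(x^1)$, or $f(x^k)$ eventually decreases by at least $\Delta_k$ per step and tends to $f(\bar x)$. This is a contradiction. ∎

## 4. Lower bounds

We now show that both estimates of Theorem 3.3 are sharp. Throughout, $0<\varepsilon\le1/10$, $\gamma\in[0,1]$, and $L_0$ is a sufficiently large absolute constant.

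Fix a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\psi(s)=\int_0^s\chi(1-t)\,dt$. Then $\psi(s)=s$ for $s\ge0$, $\psi\ge-1$, and $\psi'$, $\psi''$ are bounded.

In the first example, anticipation acts twice. While the iterates are infeasible, it drives them up a long slope of the objective. Afterwards it keeps their descent slow.

THEOREM 4.1. *For any $\delta,m>0$ there is $c=c(\delta,m)>0$ with the following property. For all $\varepsilon$ and $\gamma$ as above, some problem in $\mathcal P(L_0,1,\gamma)$ with $N=2$ and $|J_1|=4$ makes Algorithm* 2.1 *perform at least $c(\varepsilon^{-4}+\gamma\varepsilon^{-6})$ iterations, however ties are resolved.*

P r o o f. Put

$$\eta=\min\Big\{\frac\delta3,\frac12\Big\},\qquad \tau=\frac{80\varepsilon^2}{m\eta^2},\qquad V=\frac{\eta\gamma}{80\varepsilon^2},\qquad C_0=\max\Big\{10+\frac{20}{m\eta^2},\frac{240}\eta\Big\}.$$

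Assume first that $\gamma\ge C_0\varepsilon^2$, so that $V\ge3$. Let

$$P(v)=\frac\eta4\int_0^v\chi(s-V)\,ds.$$

Then $0\le P'\le\eta/4$, and on $[V+2,\infty)$ the function $P$ is constant and at least $\eta V/4$. For $x=(u,v)$ define

$$h_{01}=0,\qquad h_{j1}=\eta[\sin(v+\varepsilon u+2\pi j/3)-2],\quad j=1,2,3,$$

$$f=\psi(3-2\varepsilon u+P(v))-h_1,\qquad g=\gamma-2\varepsilon u-h_1,\qquad x^1=0. \tag{4.1}$$

Here $h_1\equiv0$, $f(x^1)=3$ and $f\ge-1$. The first and second derivatives of the data are bounded by absolute constants, so the problem is in $\mathcal P(L_0,1,\gamma)$. Since $3\eta\le\delta$, all four indices always belong to $J_1(x,\delta)$.

*The directions.* Let $f(x)\ge1$, and consider the set

$$\mathcal A=\{0\}\cup\{\eta\cos(v+\varepsilon u+2\pi j/3):j=1,2,3\}.$$

Its largest element $\alpha_*$ lies in $[\eta/2,\eta]$. A selection amounts to a choice of $\alpha^f,\alpha^g\in\mathcal A$, and gives linear models with

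$$p^f=(-2\varepsilon,P'(v))-\alpha^f(\varepsilon,1),\qquad p^g=(-2\varepsilon,0)-\alpha^g(\varepsilon,1).$$

By (2.2), its direction is

$$d=(d_u,d_v)=\big(\varepsilon(2+\alpha),\ \alpha-\lambda P'(v)\big),\qquad \alpha=\lambda\alpha^f+(1-\lambda)\alpha^g.$$

We have $|\alpha|\le1/2$, $|d_v|\le1$ and $d_u>\varepsilon$. In particular, the algorithm cannot stop while $f(x)\ge1$.

Always $\alpha\le\alpha_*$, with equality when $\alpha^f=\alpha^g=\alpha_*$. Any direction with $\alpha=\alpha_*$ has $d_v\ge\eta/4$. Hence $D(x)\ge\eta/4$.

For $t\in(0,1]$, the step $td$ changes the argument of $\psi$ by at most $5\varepsilon^2+1/8<1$, so this argument stays positive. Therefore

$$\begin{aligned}g(x+td)-g(x)&=-2\varepsilon^2t(2+\alpha)\in[-5\varepsilon^2t,0),\\ f(x+td)-f(x)&=-2\varepsilon^2t(2+\alpha)+P(v+td_v)-P(v)\le t/8.\end{aligned} \tag{4.2}$$

*The ascent.* Suppose that $g(x)\ge\gamma/2$ and $v\ge0$, as at $x^1$. Then $f(x)\ge2$. By (2.3) and the first line of (4.2), the accepted stepsize satisfies $mt^2\eta^2/16\le5\varepsilon^2t$, that is, $t\le\tau$. For this $t$ and every direction, the choice of $C_0$ gives

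$$g(x+td)\ge\gamma/2-5\varepsilon^2\ge t/8\ge f(x+td)-f(x). \tag{4.3}$$

Thus $H(x+td,x)=g(x+td)$, which is strictly decreasing in $\alpha$. So the chosen direction has $\alpha=\alpha_*$. The step increases $v$ by at least $\eta t/4$ and decreases $g$ by at most $5\varepsilon^2t$.

If $g$ never falls below $\gamma/2$, the algorithm never stops. Otherwise the first iterate with $g<\gamma/2$ satisfies

$$v\ge\frac{\eta}{20\varepsilon^2}\cdot\frac\gamma2=2V\ge V+3,\qquad 2\varepsilon u\le\frac\gamma2+5\varepsilon^2\le1.$$

At this iterate $f\ge2+\eta V/4$.

*The descent.* Suppose that $v\ge V+3$ and $f(x)\ge1$. Then $P$ has the same value at $x$ and at all trial points, and (4.2) gives

$$H(x+td,x)-H(x,x)=-2\varepsilon^2t(2+\alpha),$$

whatever the sign of $g(x)$. Again the chosen direction has $\alpha=\alpha_*$, so $v$ increases, and (2.3) implies $t\le\tau$. Thus $f$ decreases by at most $5\varepsilon^2\tau$ per iteration. Bringing $f$ below $1$ takes at least

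$$\frac{1+\eta V/4}{5\varepsilon^2\tau}\ge c(\varepsilon^{-4}+\gamma\varepsilon^{-6})$$

iterations.

If $\gamma<C_0\varepsilon^2$, take $P\equiv0$ in (4.1). The analysis of the descent then applies from $x^1$ and gives $c\varepsilon^{-4}$ iterations. This suffices, since $\gamma\varepsilon^{-6}<C_0\varepsilon^{-4}$. ∎

We turn to arbitrary methods. A *method* queries points one at a time. It learns the values and all derivatives of the data at each point, and chooses the next point from the earlier answers and a random seed. Any point that it returns counts as a query.

The next lemma provides a chain of length up to $n^3$ whose gradient is $O(n)$. The gradient bound in [1] for a chain of that length is $O(n^{3/2})$. In the rest of this section all constants are absolute.

LEMMA 4.2. *Let $n\ge2$ and $1\le q\le n$ be integers, $K=n^2$ and $T=qK$. There is a $C^\infty$ function $F:R^T\to[0,\infty)$ such that*

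(a) *$F(0)\le20T$, and $|\nabla F|\le Cn$, $\|\nabla^2F\|\le C$ everywhere;*

(b) *if $y_T<3K$, then some index $j$ satisfies $y_j<3K$ and $\partial_jF(y)\le-1$;*

(c) *for $1\le l\le T$, we have $F(y)=F(y_1,\dots,y_l,0,\dots,0)$ on the open set*

$$\Omega_l=\{y:|y_j|<1/2\text{ for all }j\ge l\}.$$

P r o o f. Let $\Psi(s)=1-\chi(2s)$ and $\Phi(s)=4+2\arctan s$. Thus $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=1$ for $s\ge1$, while $0<\Phi<8$ and $\Phi'\ge1$ on $[-1,1]$. For $\xi\in R^K$, with $\xi_0=1$, put

$$A(\xi)=\sum_{i=1}^K[8+\Psi(-\xi_{i-1})\Phi(-\xi_i)-\Psi(\xi_{i-1})\Phi(\xi_i)].$$

Apart from a constant and the choice of $\Psi$ and $\Phi$, this is the chain of [1]. Each summand lies in $[0,16]$ and is nonincreasing in each variable. The partial derivatives of $A$ are bounded, and its Hessian is tridiagonal with bounded entries. Hence $|\nabla A|\le Cn$ and $\|\nabla^2A\|\le C$. If $i$ is the first index with $|\xi_i|<1$, then $|\xi_{i-1}|\ge1$, and the $i$-th summand yields

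$$\partial_iA(\xi)\le-1. \tag{4.4}$$

Next put

$$E(\xi)=16K-\chi(\xi_K/K)A(\xi),\qquad r(s)=\int_s^\infty\Psi(|t|)\,\chi(t/K-2)\,dt.$$

The function $E$ is nondecreasing in each variable, and

$$0\le E\le16K,\qquad|\nabla E|\le Cn,\qquad\|\nabla^2E\|\le C,\qquad\nabla E(\xi)=0\ \text{ if }\xi_K\ge2K.$$

The function $r$ is nonnegative, with $r(0)\le4K$, $-1\le r'\le0$ and $|r''|\le C$. It is constant on $[-1/2,1/2]$, and $r'(s)=-1$ if $|s|\ge1$ and $s\le3K$.

Split $y\in R^T$ into consecutive blocks $y^1,\dots,y^q\in R^K$. Let $\zeta_b$ be the last coordinate of $y^b$, and let $E_b=E(y^b)$. Define

$$S_b=2\sum_{a<b}\chi(\zeta_a/K-1)^2,\qquad G_b=\chi(S_b),$$

$$F(y)=\sum_{b=1}^q[r(\zeta_b)+16K-G_bE_b].$$

The factor $G_b\in[0,1]$ is nondecreasing in each variable. It equals $0$ if $\zeta_a\le2K$ for some $a<b$, and equals $1$ if $\zeta_a\ge3K$ for all $a<b$.

We have $|\nabla S_b|\le C\sqrt{S_b}/K$, and $\nabla^2S_b$ is diagonal with norm at most $C/K^2$. Since the derivatives of $\chi$ vanish on $[2,\infty)$,

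$$|\nabla G_b|\le C/K,\qquad\|\nabla^2G_b\|\le C/K^2.$$

(a) Clearly $F\ge0$ and $F(0)\le20T$. If $\nabla E_b\ne0$, then $\zeta_b<2K$, so $G_a=0$ for all $a>b$. Hence at most one of the vectors $G_b\nabla E_b$ is nonzero, and

$$|\nabla F|\le\sqrt q+Cn+q\cdot16K\cdot C/K\le Cn.$$

The Hessian of $\sum_br(\zeta_b)$ and the matrix $\sum_bG_b\nabla^2E_b$ are block diagonal, so their norms are at most $C$. The remaining terms of $\nabla^2F$ have total norm at most

$$\sum_b\big(2|\nabla G_b||\nabla E_b|+E_b\|\nabla^2G_b\|\big)\le Cq(n+1)/K\le C.$$

(b) Let $b$ be the first index with $\zeta_b<3K$. Then $G_b=1$. All terms $r(\zeta_a)$ and $-G_aE_a$ are nonincreasing in every variable, so it suffices to find one term with a suitable partial derivative.

If $|\zeta_b|\ge1$, then $r'(\zeta_b)=-1$. If $|\zeta_b|<1$, let $i$ be the first index with $|y^b_i|<1$. Then $\chi(\zeta_b/K)=1$, and (4.4) shows that the derivative of $-G_bE_b$ with respect to $y^b_i$ is at most $-1$.

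(c) As $\Omega_l$ is convex, it suffices to show that $\partial_jF=0$ on $\Omega_l$ for $j>l$. Let $y_j=y_i^b$, and note that $|y_{j-1}|,|y_j|<1/2$. The functions $r(s)$, $\chi(s/K)$ and $\chi(s/K-1)$ are constant for $|s|<1/2$. Therefore

$$\partial_jF(y)=G_b\,\chi(\zeta_b/K)\,\partial_iA(y^b).$$

If $i\ge2$, then $\partial_iA(y^b)=0$, because $\Psi$ vanishes near $\pm y_{j-1}$ and $\pm y_j$. If $i=1$, then $y_{j-1}=\zeta_{b-1}$, so $G_b=0$. ∎

Following [1], [13], we hide the chain by a random rotation. Distant queries are handled by a term of linear growth, which keeps the gradient bounded.

LEMMA 4.3. *Let $n=\lceil1/\varepsilon\rceil$ and let $q$ be an integer with $1\le q\le n$. In a dimension polynomial in $1/\varepsilon$ there is a random $C^\infty$ function $\varphi\ge0$ such that*

(a) *$|\nabla\varphi|\le C$, $\|\nabla^2\varphi\|\le C$, and $\varphi(0)$ is a nonrandom number not exceeding $Cq$;*

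(b) *for every method, with probability at least $1/2$, its first $qn^2$ queries all satisfy $|\nabla\varphi|\ge3\varepsilon$.*

P r o o f. Take $F$, $K$ and $T$ from Lemma 4.2. Let $U$ be a uniformly distributed $T\times N'$ matrix with orthonormal rows $U_1,\dots,U_T$. For parameters $R\ge K$ and $\Lambda>0$, put

$$\varphi_U(z)=\chi\Big(\frac{|z|}{2R}\Big)F(Uz)+\Lambda\int_0^{|z|}[1-\chi(s/R)]\,ds.$$

For $|z|\le4R$ we have $0\le F(Uz)\le CnR$. So the first term has a Hessian of norm at most $C$ and a gradient of norm at most $C_1n$, where $C_1$ is an integer independent of $R$. Choose

$$\Lambda=(C_1+1)n,\qquad R=6\Lambda K,\qquad N'=T+128R^2T^2.$$

Then $|\nabla\varphi_U|\le Cn$ and $\|\nabla^2\varphi_U\|\le C$.

If $|z|\ge2R$, then $|\nabla\varphi_U(z)|\ge\Lambda-C_1n\ge1$. If $|z|<2R$ and $\langle U_T,z\rangle<1/2$, the index $j$ given by Lemma 4.2(b) for $y=Uz$ satisfies

$$\langle\nabla\varphi_U(z),U_j\rangle\le-1+3K\Lambda/R=-1/2.$$

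Thus

$$|\nabla\varphi_U(z)|\ge1/2\qquad\text{if }|z|\ge2R\text{ or }\langle U_T,z\rangle<1/2. \tag{4.5}$$

Fix the seed of a method. Let $\varphi^l$ be defined like $\varphi_U$, with $F(y)$ replaced by $F(y_1,\dots,y_l,0,\dots,0)$. Consider an auxiliary run in which the $l$-th query $z^l$ is answered from $\varphi^l$, for $l\le T$. Then $z^l$ depends only on $U_1,\dots,U_{l-1}$.

Given these rows, each $U_j$ with $j\ge l$ is uniform on the unit sphere of a subspace of dimension at least $N'-T$. By Chebyshev's inequality,

$$\Pr\big(|z^l|\le4R\text{ and }|\langle U_j,z^l\rangle|\ge1/2\big)\le\frac{64R^2}{N'-T}=\frac1{2T^2}.$$

So with probability at least $1/2$, every $l\le T$ satisfies $|z^l|>4R$ or $Uz^l\in\Omega_l$. In both cases $\varphi^l=\varphi_U$ near $z^l$; in the second this is Lemma 4.2(c). By induction on $l$, the auxiliary run then coincides with the true run on $\varphi_U$, and (4.5) applies to all its $T$ queries.

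Average over the seed and set $\varphi(z)=36\varepsilon^2\varphi_U(z/(6\varepsilon))$. Since $\varepsilon n\le2$ and $\varphi_U(0)=F(0)\le20qn^2$, both assertions follow. ∎

THEOREM 4.4. *For all $\varepsilon$ and $\gamma$ as above there is a random problem in $\mathcal P(L_0,1,\gamma)$, with $f\in C^\infty$, $g$ affine and $N$ polynomial in $1/\varepsilon$, that has the following property. For every method, with probability at least $1/2$, none of its first $c(\varepsilon^{-2}+\gamma\varepsilon^{-3})$ queries satisfies $\theta(x)\le\varepsilon$.*

P r o o f. Let $h_1\equiv0$ have a single piece, and put

$$x=(u,z),\qquad x^1=0,\qquad g(x)=\gamma-2\varepsilon u.$$

For a smooth objective, $\theta(x)=|d|$, where $d$ satisfies (2.2) with $p^f=\nabla f(x)$ and $p^g=(-2\varepsilon,0)$.

For $\gamma\ge\varepsilon$, take $\varphi$ from Lemma 4.3 with $q=\lceil\gamma/\varepsilon\rceil$, and let

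$$f(u,z)=\psi\big(\varphi(z)-\varphi(0)\chi(8\varepsilon u/\gamma)\big). \tag{4.6}$$

Then $f(x^1)=0$ and $f\ge-1$. Since $\varphi(0)\le C\gamma/\varepsilon$ and $\varepsilon/\gamma\le1$, the gradient and Hessian of $f$ are bounded by an absolute constant $L_1$. So the problem belongs to $\mathcal P(L_0,1,\gamma)$.

Assume that $\gamma\ge2(L_1+1)\varepsilon$, and suppose that $\theta(x)\le\varepsilon$. Then $\lambda>0$ in (2.2), for otherwise $|d|=2\varepsilon$. Hence

$$g(x)\le\langle\nabla f(x)-\nabla g(x),d\rangle\le(L_1+1)\varepsilon\le\gamma/2.$$

This means that $8\varepsilon u/\gamma\ge2$. Thus $\nabla f(x)=(0,\nabla\varphi(z))$ and

$$d=\big(2\varepsilon(1-\lambda),\ -\lambda\nabla\varphi(z)\big). \tag{4.7}$$

Now $|d|\le\varepsilon$ implies first $\lambda\ge1/2$ and then $|\nabla\varphi(z)|\le2\varepsilon$.

A query to the problem at $(u,z)$ can be answered by one query to $\varphi$ at $z$. By Lemma 4.3, with probability at least $1/2$ no point with $\theta(x)\le\varepsilon$ occurs among the first $qn^2$ queries, and

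$$qn^2\ge\max\{\varepsilon^{-2},\gamma\varepsilon^{-3}\}.$$

If $\gamma<2(L_1+1)\varepsilon$, take $q=1$ and $f(u,z)=\varphi(z)$ instead of (4.6). Then $f\ge0$, $f(x^1)\le C$, and (4.7) holds everywhere. The same argument gives $n^2\ge c(\varepsilon^{-2}+\gamma\varepsilon^{-3})$ queries. ∎

## 5. Extensions

One might hope to make Algorithm 2.1 optimal by changing only the test (2.3). From an infeasible start this is impossible with stepsizes in $(0,1]$: the choice of direction has to change as well.

THEOREM 5.1. *Replace Step* 3 *of Algorithm* 2.1 *by any rule that takes some $t\in(0,1]$ and a direction of Step* 1 *minimizing $H(x+td,x)$ for that $t$. For all sufficiently small $\varepsilon$, the resulting method needs at least $c(\delta)\varepsilon^{-4}$ iterations on problem* (4.1) *with $\gamma=1$.*

P r o o f. We follow the proof of Theorem 4.1, with $\varepsilon\le1/10$ so small that $V\ge3$. Since $1/2-5\varepsilon^2\ge1/8$, inequality (4.3) holds for every $t\le1$. The conclusions about the ascent are therefore unchanged. During the descent $v$ still increases, and $f$ decreases by at most $5\varepsilon^2$ per iteration. So at least $\eta V/(20\varepsilon^2)=\eta^2/(1600\varepsilon^4)$ iterations are needed. ∎

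This covers exact minimization over $[0,1]$ along every direction.

REMARK 5.2. Theorem 4.4 also holds for the usual goal in smooth constrained optimization. That goal is to find either a point with $|\nabla g(x)|\le\varepsilon$, or an approximate Fritz John point, which in particular satisfies

$$g(x)\le\varepsilon,\qquad|\lambda\nabla f(x)+(1-\lambda)\nabla g(x)|\le\varepsilon\quad\text{for some }\lambda\in[0,1].$$

In our problems the first alternative never occurs. The second implies $\nabla f(x)=(0,\nabla\varphi(z))$, and hence $|\nabla\varphi(z)|\le2\varepsilon$ as in (4.7).

REMARK 5.3. Suppose, in addition to (A1) and (A2), that $f(x)\le f(x^1)+L$ for all feasible $x$. The objective gap at the first feasible iterate in Lemma 3.2 is then at most $2L$, and the terms containing $\gamma$ disappear from Theorem 3.3. This agrees with the order obtained in [3].

REMARK 5.4. If $\tilde f$ and $\tilde g$ are nondecreasing in each $h_i$, as in the minimax problems of [8], there is only one direction and $D=\theta$. The proof of Theorem 3.3(i) then gives $tD\ge c\varepsilon$, so Algorithm 2.1 already has the optimal order $\varepsilon^{-2}+\gamma\varepsilon^{-3}$. The loss in Theorem 4.1 is thus specific to the nonmonotone compositions for which [10] was designed.

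## 6. Conclusions

Under (A1) and (A2), the method of [10] has worst-case iteration count $\Theta(\varepsilon^{-4}+\gamma\varepsilon^{-6})$. With the same subproblems and the same convergence guarantee, the number of evaluation points can be reduced to $O(\varepsilon^{-2}+\gamma\varepsilon^{-3})$, and no dimension-independent bound of a better order is possible.

The hard problems depend on $\varepsilon$. Our counts do not include the work of solving the quadratic subproblems, whose number per iteration may be exponential in $M$ for both algorithms. We have not determined the best possible order in a fixed dimension.
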